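# Without Re-injection, Multi-layer Self-attention is Optimal but Provably Slow for Multi-modal In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnfield, Sen and Sur (2026) proved that a deep stack combining cross-attention with repeated injection of the raw covariates learns the Bayes predictor of a multi-modal factor model in context. We ask how much depth is needed to replace these two ingredients. With tied scalar weights and a sufficiently wide range of tasks, no depth can replace either one. With untied scalar weights, an ordinary residual self-attention stack, which has neither ingredient, turns out to be Bayes optimal. However, its best worst-case error at depth $T$ is $(C(\kappa)+o(1))/T$, where $\kappa$ measures the spread of the tasks and $C(\kappa)$ is given by an elliptic integral. Accuracy $\varepsilon$ therefore takes $\Theta(1/\varepsilon)$ layers, although the stack computes polynomials of degree $3^T$. Re-injection reduces this to $O(\log(1/\varepsilon))$ layers, whereas cross-attention alone has an explicit error floor. The proof turns the choice of weights into a shortest-path problem for a pole and a zero.

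## 1 Introduction

In the model of multi-modal in-context learning (ICL) of Barnfield, Sen and Sur (2026), the covariance of the covariates changes from prompt to prompt, so the network has to invert it in context. Their architecture does this with two devices. Each layer applies cross-attention (CA) from the evolving state to the raw covariates, and each layer re-injects the raw covariates through an extra skip connection.

They prove that this deep model succeeds where a single layer of self-attention (SA) fails. That comparison changes the depth and the architecture at once. Their Appendix B removes the two devices at equal depth, but only numerically. We analyze those ablations at every depth. Our contributions are the following.

- We show that CA without re-injection has an error floor, which we compute exactly. With tied weights, the other two ablations have floors as well, one of them under a condition on the spread of the tasks (Section 4).
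- We show that the plain SA stack with untied weights is Bayes optimal, and we find its optimal error, including the leading constant. The error decays only like $1/T$. This is our main result (Section 5).
- We show that re-injection restores a geometric rate to untied SA (Section 5).

Table 1 collects the results. In it, $\kappa$ is the ratio between the largest and smallest possible spike eigenvalue, and $h=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

| Stack | Tied weights | Untied weights |
|---|---|---|
| CA with re-injection | $\le\left(\frac{\kappa-1}{\kappa+1}\right)^T$ (Barnfield et al.) | $\frac{2h^T}{1+h^{2T}}$ (Chebyshev) |
| SA with re-injection | bounded away from $0$ if $\kappa>81/8$ | $\le 2h^{T/2}$ |
| SA alone | bounded away from $0$ | $(C(\kappa)+o(1))/T$ |
| CA alone | $\to\tanh(\Delta/2)$ | $\to\tanh(\Delta/2)$ |

*Table 1: Best worst-case relative error at depth $T$. The constants $\Delta$ and $C(\kappa)$ are defined in Theorems 4.1 and 5.1.*

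The difficulty is that the usual tool for depth lower bounds says almost nothing here. Counting degrees shows only that order $\log\log(1/\varepsilon)$ layers of SA are needed. We use a different invariant. The stack must act on the spectrum as a Möbius map, and each layer adds a departure from Möbius maps that later layers cannot cancel. The best a stack can do is to spread its work over many small steps.

## 2 Prior work

The data model, the four stacks and the readout are from Barnfield et al. (2026).

Existing theory mostly finds deep linear SA to be very fast. The GD++ model of von Oswald et al. (2023) updates the covariates exactly as our plain stack does, and it also updates the labels and the query. Vladymyrov et al. (2024) show that it solves least squares in $O(\log\kappa+\log\log(1/\varepsilon))$ layers. Fu et al. (2024) relate trained transformers to Newton's iteration. Gai, Li and Zhang (2026) represent every Gram polynomial of degree $R$ at the optimal depth $\lceil\log_3(2R+1)\rceil$, using matrix weights and auxiliary feature blocks. Gatmiry et al. (2024) prove lower bounds for general linear transformers that are logarithmic in the condition number. Our lower bound concerns a narrower class and is polynomial in the accuracy.

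Input injection is common in equilibrium and looped models (Bai et al., 2019; Yang et al., 2024). Lam (2026) observes that a contractive loop without it forgets its input. We assume no contraction.

A plain SA layer is a cubic Newton–Schulz step. Optimal compositions of such steps are known when the target is the polar factor (Chen and Chow, 2014; Amsel et al., 2025). Rossi and Sarkar (2026) raise the problem of finding good compositions for other targets. We know of no earlier sharp result for the inverse.

We borrow two classical ideas. Polynomials with real critical points have negative Schwarzian derivative, and composition preserves this sign (Singer, 1978; de Melo and van Strien, 1993). Also, a path covered in $T$ steps has energy at least its squared length divided by $T$, as in the theory of thermodynamic length (Salamon and Berry, 1983).

## 3 Problem setup

A task is a pair $(m,\zeta)\in\mathbb R^d\times\mathbb R$, where $m$ stacks the loadings of the modalities. The $L$ context tokens and the query are independent copies of
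$$x=um+\xi,\qquad y=\zeta u,\qquad u\sim\mathcal N(0,1),\quad \xi\sim\mathcal N(0,I_d),$$
with $u$ and $\xi$ independent. The covariance $\Sigma=I+mm^\top$ has spike eigenvalue $Z=1+\|m\|^2$. The Bayes prediction is $\langle w,x_q\rangle$, with $w=\zeta m/Z$. We consider all tasks with $Z\in\mathcal I=[\underline Z,\overline Z]$, and set
$$\kappa=\overline Z/\underline Z>1,\qquad h=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**The four stacks.** Let $X\in\mathbb R^{d\times L}$ and $\mathbf y\in\mathbb R^L$ hold the context. The models are
$$F_t=F_{t-1}+\alpha_tX+\frac{\beta_t}{L}K_{t-1}K_{t-1}^\top F_{t-1},\qquad \hat y_q=\frac gL\,\mathbf y^\top F_T^\top x_q .$$
Here $K_{t-1}=X$ for CA and $K_{t-1}=F_{t-1}$ for SA. The stacks with re-injection, written CA+ and SA+, start from $F_0=0$. The stacks without it, written CA and SA, have $\alpha_t=0$ and $F_0=X$.

The weights are *tied* if $(\alpha_t,\beta_t)$ does not depend on $t$. Barnfield et al. freeze the readout gain at $g=1$; we let it be any real number. Several heads with scalar weights add up to a single head, so they are covered too.

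## 4 ICL and failure of the ablated stacks

Let $\widehat\Sigma=XX^\top/L$. By induction, $F_t=p_t(\widehat\Sigma)X$, where
$$p_t(z)=p_{t-1}(z)+\alpha_t+\beta_tz\cdot\begin{cases}p_{t-1}(z)&\text{for CA and CA+},\\ p_{t-1}(z)^3&\text{for SA and SA+},\end{cases}\tag{4.1}$$
and $p_0$ equals $0$ with re-injection and $1$ without. As $L\to\infty$, we have $\widehat\Sigma\to\Sigma$ and $X\mathbf y/L\to\zeta m$ almost surely. Since $\Sigma m=Zm$,
$$\hat y_q\longrightarrow gZp_T(Z)\,\langle w,x_q\rangle\qquad\text{almost surely}.$$

**Uniform ICL criterion.** We measure an architecture by its best worst-case relative error,
$$e_T=\inf_{g,(\alpha_t,\beta_t)}\ \max_{z\in\mathcal I}\,\bigl|1-gzp_T(z)\bigr| .$$
We write $\bar e_T$ for the infimum over tied weights. If $e_T\to0$, suitable weights recover the Bayes predictor as first $L$ and then $T$ tend to infinity, uniformly over tasks. The tied CA+ stack has this property, because $\alpha=-\beta=2/(\underline Z+\overline Z)$ gives $1-zp_T(z)=(1-\alpha z)^T$.

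Multiplying $g$ and every $\beta_t$ by $z_0>0$ has the same effect as replacing $z$ by $z_0z$. We call this *rescaling*. It shows that $e_T$ and $\bar e_T$ depend on $\mathcal I$ only through $\kappa$.

**Theorem 4.1 (Error floors).**

1. *Let $\tau=\frac{\log\kappa}{\kappa-1}$ and $\Delta=\tau-1-\log\tau>0$. Then $\bar e_T^{\,\rm CA}\ge e_T^{\rm CA}\ge\tanh(\Delta/2)$ for all $T$, and both errors converge to $\tanh(\Delta/2)$.*
2. *For every $\kappa>1$, we have $\inf_T\bar e_T^{\,\rm SA}>0$.*
3. *For every $\kappa>81/8$, we have $\inf_T\bar e_T^{\,\rm SA+}>0$.*

The proof is in Appendix B. The range $\|m\|\in[0,5]$, used in the synthetic experiments of Barnfield et al., gives $\kappa=26$. On that range, both of their ingredients are necessary for uniform ICL with tied weights.

## 5 Main results

Once the weights are untied, plain SA has no floor. For $0<r<k<1$, define
$$W_{k,r}(\theta)=\frac1{\sqrt{(1-k^2\theta^2)(1-r^2\theta^2)}},\qquad J(k,r)=\frac{kr(k-r)}{1-kr}\left(\int_{-1}^1W_{k,r}(\theta)\,d\theta\right)^2 .$$

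**Theorem 5.1 (Exact rate of plain self-attention).** *For every $\kappa>1$,*
$$\lim_{T\to\infty}T\,e_T^{\rm SA}=C(\kappa):=(1+\sqrt3)^2\max_{0<r<h}J(h,r)\in(0,\infty).$$

Appendix C contains the proof. The lower bound places no restriction on the size or sign of the weights. For orientation, $C(\kappa)\sim(1+\sqrt3)^2h^3$ as $\kappa\downarrow1$, and $C(26)\approx3.8$.

**Theorem 5.2 (Re-injection restores a geometric rate).** *For every $T\ge1$,*
$$e_{2T-1}^{\rm SA+}\le e_T^{\rm CA+}=\frac{2h^T}{1+h^{2T}} .$$

The equality is Chebyshev's classical bound. The inequality holds because two SA+ layers can imitate one CA+ layer (Appendix D). Together, the two theorems show that removing re-injection raises the depth needed by SA from $O(\log(1/\varepsilon))$ to $(C(\kappa)+o(1))/\varepsilon$.

**The role of depth.** In the plain stack, the Gram matrix $F_tF_t^\top/L$ has eigenvalues $q_t(z)=zp_t(z)^2$, where $z$ runs over the eigenvalues of $\widehat\Sigma$. They satisfy
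$$q_0=z,\qquad q_t=q_{t-1}(1+\beta_tq_{t-1})^2. \tag{5.1}$$
The Bayes predictor requires $q_T\propto1/z$, a map whose Schwarzian derivative is zero. Every nontrivial layer has negative Schwarzian derivative, and these contributions add up. A step of size $\delta$ contributes only order $\delta^2$, however. So $T$ steps of size $1/T$ can cover a fixed distance while leaving an error of order $1/T$.

**The limiting constant.** An accurate stack keeps every $q_t$ close to a Möbius map, which is determined up to scale by a pole and a zero. Turning $z$ into $1/z$ means exchanging the two. The pole can move alone, at cost $\sqrt3/2$ per unit length. The zero can move only when the pole is next to it, and the pair moves at cost $1$. Hence the pole must travel to the zero, carry it across, and travel back. The three trips give the factor $\frac{\sqrt3}2+1+\frac{\sqrt3}2=1+\sqrt3$, and the elliptic integral is the length of one trip.

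**Matrix inversion.** The identity $F_T=p_T(\widehat\Sigma)X$ is exact for every $X$. Thus $e_T^{\rm SA}$ is also the best possible bound on $\|I-gXF_T^\top/L\|$ over all $X$ for which $\widehat\Sigma$ has spectrum in $\mathcal I$. Theorem 5.1 therefore gives the sharp cost of computing a pseudoinverse by cubic Newton–Schulz steps. The same steps compute the polar factor at a doubly exponential rate.

## 6 Discussion

The two devices of Barnfield et al. do different jobs. Re-injection gives a geometric rate with either kind of attention. Cross-attention, in combination with it, allows the weights to be shared across layers. Depth can replace both, at an exponential price.

Our results concern scalar weights and an architecture in which the query and the labels bypass the stack. The work cited in Section 2 shows that SA can be far faster outside this setting. We study expressivity and make no claim about training, and our constructions use weights that are not uniformly bounded.

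The lower bounds are worst-case over tasks. Theorem 5.1 gives excess population risk $O(T^{-2})$ at infinite context, but we have not proved a matching average-case bound. The range $\kappa\le81/8$ in Theorem 4.1(3) also remains open.

## Appendix A. Self-attention algebra and preliminaries

This appendix concerns the plain SA stack. Constants in $O(\cdot)$ never depend on the depth or on the weights.

### A.1 Notation and basic identities

Rescale so that $\mathcal I=[\kappa^{-1/2},\kappa^{1/2}]$, and substitute $z=(1+s)/(1-s)$. Then $\mathcal I$ becomes $s\in[-h,h]$. We regard $q_t$ as a function of $s$ and define the logarithmic error
$$E(s)=\log|gzp_T(z)|=\log|g|+\tfrac12\log(zq_T).$$

Call a stack *regular* if $q_T'(0)\ne0$. By the chain rule, a regular stack has $q_t'(0)\neq0$ for all $t$. Since $q_t\ge0$ near $0$, it also has $q_t(0)>0$. Define
$$U_t(s)=\frac{q_t(s)-q_t(0)}{q_t'(0)},\qquad \theta_t=\tfrac12U_t''(0),\qquad \ell_t=\frac{q_t'(0)}{q_t(0)},\qquad \omega_t=\theta_t-\ell_t .$$
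The Möbius map that matches $q_t$ to second order at $0$ is $q_t(0)\frac{1-\omega_ts}{1-\theta_ts}$. Thus $\theta_t$ locates its pole and $\omega_t$ its zero. Initially $(\theta_0,\omega_0)=(1,-1)$ and $\ell_0=2$. The target $1/z$ has $(\theta,\omega)=(-1,1)$.

The increments and the *energy* of layer $t$ are
$$a_t=\theta_t-\theta_{t-1},\qquad b_t=\omega_t-\omega_{t-1},$$
$$\sigma_t=\frac{9a_t^2+2a_tb_t+b_t^2}{12}=\Bigl(\frac{5a_t+b_t}6\Bigr)^2+\frac{(a_t-b_t)^2}{18}. \tag{A.1}$$
Put $c_t=a_t^2-\sigma_t$. The form (A.1) is positive definite, so $a_t^2+b_t^2+|c_t|=O(\sigma_t)$.

**Lemma A.1 (One layer).** *In a regular stack there are real numbers $\lambda_t,\mu_t$ with $a_t=(\lambda_t+\mu_t)/2$ and $c_t=\lambda_t\mu_t/3$ such that*
$$U_t'=(1+\lambda_tU_{t-1})(1+\mu_tU_{t-1})U_{t-1}',\qquad U_t=U_{t-1}+a_tU_{t-1}^2+c_tU_{t-1}^3. \tag{A.2}$$
*Moreover,*
$$\ell_tb_t=-\tfrac34(\ell_t-\ell_{t-1})^2. \tag{A.3}$$
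*Conversely, every sequence of nonzero reals $\ell_0=2,\ell_1,\dots,\ell_T$ with $\ell_t\ne3\ell_{t-1}$ arises from a regular stack.*

*Proof.* Let $\chi=\beta_tq_{t-1}(0)$. By (5.1),
$$q_t'=(1+\beta_tq_{t-1})(1+3\beta_tq_{t-1})q_{t-1}',\qquad\text{and}\qquad \beta_tq_{t-1}=\chi(1+\ell_{t-1}U_{t-1}).$$
Dividing by the value at $0$ gives the first identity in (A.2), with
$$\lambda_t=\frac{\chi\ell_{t-1}}{1+\chi},\qquad \mu_t=\frac{3\chi\ell_{t-1}}{1+3\chi}.$$
Integration gives $U_t=U_{t-1}+\frac{\lambda_t+\mu_t}2U_{t-1}^2+\frac{\lambda_t\mu_t}3U_{t-1}^3$. Comparing coefficients of $s^2$ shows that $a_t=(\lambda_t+\mu_t)/2$. Also,
$$\ell_t=\frac{1+3\chi}{1+\chi}\,\ell_{t-1}, \tag{A.4}$$
so $a_t-b_t=\ell_t-\ell_{t-1}=2\lambda_t$. Hence $\lambda_t=(a_t-b_t)/2$ and $\mu_t=(3a_t+b_t)/2$, which gives $\lambda_t\mu_t/3=a_t^2-\sigma_t$.

Next, $2b_t=\mu_t-3\lambda_t$ and $\mu_t\ell_t=3\lambda_t\ell_{t-1}$. Therefore $2\ell_tb_t=3\lambda_t(\ell_{t-1}-\ell_t)$, which is (A.3).

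For the converse, solve (A.4) for $\chi=(\ell_t-\ell_{t-1})/(3\ell_{t-1}-\ell_t)$. This value is neither $-1$ nor $-1/3$, so taking $\beta_t=\chi/q_{t-1}(0)$ keeps the stack regular. ∎

Take reciprocals in (A.2), starting from $1/U_0=1/s-1$. Wherever $U_0,\dots,U_t$ are nonzero, we get
$$\frac1{U_t(s)}=\frac1s-\theta_t+R_t(s),\qquad R_t=\sum_{j\le t}D_j(U_{j-1}),\qquad D_j(v)=\frac{v\,(\sigma_j+a_jc_jv)}{1+a_jv+c_jv^2}. \tag{A.5}$$
The definitions also give
$$e^{2(E(s)-E(0))}=\frac{1+s}{1-s}\bigl(1+\ell_TU_T(s)\bigr). \tag{A.6}$$

### A.2 Stacks of small energy

Call a regular stack *$(M,\eta)$-tame* if
$$\max_t|\theta_t|\le M\qquad\text{and}\qquad \sum_t\sigma_t+|\theta_T+1|+|\omega_T-1|\le\eta .$$

**Lemma A.2 (Error of a tame stack).** *Fix $0<k<1$ and $1<M<1/k$. For small $\eta$, an $(M,\eta)$-tame stack has $q_T>0$ on $[-k,k]$. For any $g\ne0$, uniformly on that interval,*
$$E(s)-E(0)=\frac s{1-s^2}\left[\sum_{t=1}^T\frac{\sigma_ts^2}{1-\theta_{t-1}s}-\nu-\nu's\right]+O(\eta^{3/2}),$$
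*where $\nu=(\omega_T-\theta_T)/2-1$ and $\nu'=(\omega_T+\theta_T)/2$.*

*Proof.* Let $0<|s|\le k$. Then $|1/s-\theta_t|\ge\delta:=1/k-M>0$.

Suppose that $U_j(s)\neq0$ and $|R_j(s)|\le\delta/2$ for all $j<t$. By (A.5), $|U_j(s)|\le2/\delta$ for these $j$. For $j\le t$, the denominator of $D_j(U_{j-1})$ is then $1+O(\sqrt{\sigma_j})$. Hence $U_t(s)\neq0$ and
$$D_j(U_{j-1})=\sigma_jU_{j-1}+O(\sigma_j^{3/2}).$$
It follows that $R_t(s)=O(\eta)$, which closes the induction when $\eta$ is small.

Consequently $U_j(s)=s/(1-\theta_js)+O(\eta)$ for all $j$. Since $\sum\sigma_j^{3/2}\le\eta^{3/2}$,
$$R_T(s)=\sum_t\frac{\sigma_ts}{1-\theta_{t-1}s}+O(\eta^{3/2}).$$
By (A.5), the right side of (A.6) equals
$$\frac{1+s(R_T-\omega_T+1)/(1-s)}{1+s(R_T-\theta_T-1)/(1+s)}.$$
This is $1+O(\eta)$, so $q_T(s)>0$. Half its logarithm is $\frac s{1-s^2}(sR_T-\nu-\nu's)+O(\eta^2)$. ∎

### A.3 Accurate stacks have small energy

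**Lemma A.3 (No folding).** *Suppose $|E|\le\varepsilon$ for $z\in[z_-,z_+]$. Then every critical point $z_*$ of $q_T$ in this interval satisfies $\log(z_*/z_-)\le4\varepsilon$ or $\log(z_+/z_*)\le4\varepsilon$.*

*Proof.* We use the variable $z$. If $q_t(z)=q_t(z')$ for some $t$, then $q_T(z)=q_T(z')$. The bound on $E$ then forces $|\log(z/z')|\le4\varepsilon$.

Since $q_T>0$ on the interval, no factor $1+\beta_tq_{t-1}$ vanishes there. By the chain rule, $1+3\beta_tq_{t-1}(z_*)=0$ for some $t$. Then $\beta_t<0$, and by continuity $0<q_{t-1}<1/|\beta_t|$ on the whole interval. On that range, $q\mapsto q(1+\beta_tq)^2$ is largest at $q=1/(3|\beta_t|)$. So $z_*$ is a global maximum of $q_t$ on $[z_-,z_+]$.

If $q_t(z_-)\ge q_t(z_+)$, there is $z'\in[z_*,z_+]$ with $q_t(z')=q_t(z_-)$. This gives $\log(z_*/z_-)\le4\varepsilon$. The other case is symmetric. ∎

**Lemma A.4 (Rigidity).** *Fix $0<k<h$. There is $M\in(1,1/k)$ with the following property. Let $\varepsilon$ be small, and let a stack of any depth satisfy $|E|\le\varepsilon$ on $[-h,h]$. Then a rescaling of it is $(M,O(\varepsilon^{3/4}))$-tame and satisfies $|E|\le\varepsilon$ on $[-k,k]$.*

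*Proof.* Put $h'=(k+h)/2$ and $\eta=\varepsilon^{3/4}$, and fix $M\in(1/h',1/k)$.

**Choice of base point.** By the mean value theorem, there is $z_0$ with $|\log z_0|\le\varepsilon^{1/4}$ at which $|dE/d\log z|\le\eta$. Rescale so that this point becomes $s=0$. For small $\varepsilon$, we still have $|E|\le\varepsilon$ on $[-h',h']$, and Lemma A.3 gives $q_T'\ne0$ there. Since $E'(0)=1+\ell_T/2$, we get $\ell_T=-2+O(\eta)$.

**The layers cannot cancel.** Let $0<|s|\le h'$. Every $U_t$ is strictly increasing on $[-h',h']$, so $v=U_{t-1}(s)$ has the sign of $s$. The factors $1+\lambda_tv$ and $1+\mu_tv$ in (A.2) do not vanish on this interval, so both are positive. The denominator of $D_t(v)$ equals $U_t(s)/U_{t-1}(s)>0$. For its numerator,
$$\sigma_t+a_tc_tv=\frac{\lambda_t^2(1+\mu_tv)+\mu_t^2(1+\lambda_tv)}6+\frac{(\lambda_t+\mu_t)^2}{12}\ge0 .$$
Thus every term of $R_T(s)$ is zero or has the sign of $s$. In particular, $|R_t(s)|\le|R_T(s)|$ for all $t$.

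**Location of the poles.** Let $s\in\{\pm k,\pm h'\}$. By (A.6), $1/U_T(s)=1/s+1+O(\eta)$. By (A.5), $R_T(s)=\theta_T+1+O(\eta)$. Since $R_T(k)\ge0\ge R_T(-k)$, it follows that $\theta_T=-1+O(\eta)$.

Hence $\omega_T=1+O(\eta)$, and $R_t(s)=O(\eta)$ at these four points for every $t$. The inequalities $U_t(h')>0>U_t(-h')$ and (A.5) now give $|\theta_t|\le1/h'+O(\eta)\le M$.

**Total energy.** By (A.5), the numbers $|U_{t-1}(\pm k)|$ lie between two positive constants. One of the two values $v=U_{t-1}(\pm k)$ satisfies $a_tc_tv\ge0$. For that value, $|D_t(v)|$ is at least a constant times $\sigma_t/(1+\sigma_t)$. Summing over $t$,
$$\sum_t\frac{\sigma_t}{1+\sigma_t}=O\bigl(|R_T(k)|+|R_T(-k)|\bigr)=O(\eta).$$
For small $\eta$ this forces $\sigma_t\le1$ for all $t$, and therefore $\sum_t\sigma_t=O(\eta)$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Cross-attention without re-injection

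Rescale to $\mathcal I=[1,\kappa]$. Here $p_T(z)=\prod_t(1+\beta_tz)$. Suppose the error is $\varepsilon<1$. Then $p_T$ has no zero in $\mathcal I$, so $\log|p_T|$ is concave there.

At $z=1/\tau\in(1,\kappa)$, the function $\log z$ exceeds its chord over $\mathcal I$ by $\Delta$. (The number $e^\Delta$ is the ratio of Specht, 1960.) By concavity, $\log(gzp_T)$ exceeds its own chord at that point by at least $\Delta$. Hence $\log\frac{1+\varepsilon}{1-\varepsilon}\ge\Delta$, that is, $\varepsilon\ge\tanh(\Delta/2)$.

Conversely, the tied weights $\beta_t=-\tau/T$ give $zp_T(z)\to ze^{-\tau z}$ uniformly on $\mathcal I$. The maximum of this limit is $e^\Delta$ times its minimum. The best gain therefore gives limiting error $\tanh(\Delta/2)$.

### B.2 Tied self-attention without re-injection

Suppose that tied stacks reach arbitrarily small error. Rescaling preserves tying. By Lemma A.4, we may thus assume that $\ell_1\to2$ and $\ell_T\to-2$ along a sequence of tied stacks.

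Put $\chi_t=\beta q_{t-1}(0)$. By (A.4), $\chi_1\to0$. The recursion $\chi_{t+1}=\chi_t(1+\chi_t)^2$ preserves $(-1/3,\infty)$. So (A.4) eventually gives $\ell_t>0$ for every $t$, which contradicts $\ell_T\to-2$.

### B.3 Tied self-attention with re-injection

The choice $\alpha=0$ gives $p_T=0$, and changing the sign of $\alpha$ changes the sign of $p_T$. So assume $\alpha>0$. If $\beta\ge0$, then $p_T$ is positive and nondecreasing, and the error is at least $(\kappa-1)/(\kappa+1)$.

For $\beta<0$, put $c=\alpha\sqrt{|\beta|z}$ and $v_t=\sqrt{|\beta|z}\,p_t(z)$. Then
$$v_0=0,\qquad v_{t+1}=v_t-v_t^3+c,$$
and $zp_T(z)$ is a constant multiple of $cv_T(c)$.

Suppose the error tends to zero along a sequence of tied stacks. Then there are depths $T_n$ and intervals $\mathcal J_n=[c_n,\sqrt\kappa\,c_n]$ on which the ratio of the maximum to the minimum of $|cv_{T_n}(c)|$ tends to $1$. Pass to a subsequence with $c_n\to c_\infty\in[0,\infty]$, and set $c_*=(2/3)^{3/2}$. Each of the following cases is contradictory.

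**Case $c_\infty=0$.** For $c\le3^{-3/2}$, the recursion preserves $[0,3^{-1/2}]$ and is increasing in both $v$ and $c$ there. So $v_T$ increases with $c$, and the ratio is eventually at least $\sqrt\kappa$.

**Case $c_\infty\ge c_*$.** Since $\kappa>81/8$, we have $\sqrt\kappa\,c_*>\sqrt3$. So the ratio of the endpoints of $\mathcal J_n\cap[\sqrt3,\infty)$ is eventually bounded away from $1$.

For $c\ge\sqrt3$, put $w_t=(-1)^{t-1}v_t$. Then $w_1=c$ and $w_{t+1}=w_t^3-w_t+(-1)^tc$. By induction, $w_t\ge c$ and $dw_t/dc\ge1$. Thus $|v_T|$ increases with $c$, and the ratio stays away from $1$.

**Case $0<c_\infty<c_*$.** Some fixed nondegenerate interval $\mathcal J\subset(0,c_*)$ lies in $\mathcal J_n$ for all large $n$. For fixed $T$, $cv_T(c)$ is a nonconstant polynomial, so we must have $T_n\to\infty$.

For $c\in\mathcal J$, the map $v\mapsto v-v^3+c$ sends $[0,1]$ into itself. A two-cycle $\{v,v'\}$ would satisfy $v^3+v'^3=2c$ and $v^2+vv'+v'^2=2$. The second equation gives $(v^2+v'^2)/2\ge2/3$, and the power mean inequality then gives $c\ge c_*$. So there is no two-cycle.

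Coppel (1955) proved that if a continuous self-map of a compact interval has no two-cycle, then every orbit converges to a fixed point. Hence $cv_{T_n}(c)\to c^{4/3}$ for each $c\in\mathcal J$. This limit is not constant. ∎

## Appendix C. Proof of Theorem 5.1

Write $H(s)=(1-s^2)/s$. For $0<r<k<1$, direct calculation gives
$$\frac{1}{H(k)+H(r)}\left(\frac{k^2}{1-\theta^2k^2}-\frac{r^2}{1-\theta^2r^2}\right)=\frac{kr(k-r)}{1-kr}\,W_{k,r}(\theta)^2. \tag{C.1}$$

### C.1 The lower bound

**Lemma C.1 (Three trips).** *Fix $M>1$ and a positive Lipschitz function $W$ on $[-M,M]$. As $\eta\to0$, uniformly over $(M,\eta)$-tame stacks,*
$$\sum_t\sqrt{\sigma_t}\,W(\theta_{t-1})\ge(1+\sqrt3)\int_{-1}^1W-o(1).$$

*Proof.* Extend $W$ to a bounded Lipschitz function on $\mathbb R$, and write $\Lambda=\int_{-1}^1W$.

The sequence $\ell_t$ moves from $2$ to $-2+O(\eta)$ in steps of size $O(\eta^{1/2})$. Let $t_1$ and $t_2$ be the first and last times at which $|\ell_t|\le\eta^{1/4}$. By (A.3), $|b_t|=O(\eta^{-1/4}\sigma_t)$ for $t<t_1$ and for $t>t_2$. Also $|b_{t_1}|=O(\eta^{1/2})$. Therefore
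$$\sum_{t\le t_1}|b_t|+\sum_{t>t_2}|b_t|=o(1).$$
It follows that $\omega_{t_1}$ and $\theta_{t_1}$ are $-1+o(1)$, while $\omega_{t_2}$ and $\theta_{t_2}$ are $1+o(1)$.

For any $i<j$, we claim that
$$\sum_{i<t\le j}a_tW(\theta_{t-1})=\int_{\theta_i}^{\theta_j}W+O(\eta),\qquad \sum_{i<t\le j}b_tW(\theta_{t-1})=\int_{\omega_i}^{\omega_j}W+O(\eta). \tag{C.2}$$
The first is a Riemann sum with error $O(\sum a_t^2)$. In the second, replace $W(\theta_{t-1})$ by $W(\omega_t)$. Since $\theta_{t-1}-\omega_t=\ell_t-a_t$, this changes the sum by $O(\sum|\ell_tb_t|+\sum|a_tb_t|)$, which is $O(\eta)$ by (A.3). What remains is a Riemann sum with error $O(\sum b_t^2)$.

The quantity $\sqrt{\sigma_t}$ is a norm of $(a_t,b_t)$, so $\sqrt{\sigma_t}\ge\frac{\sqrt3}2|a_t|-|b_t|$. By (C.2), each of the ranges $t\le t_1$ and $t>t_2$ contributes at least $\frac{\sqrt3}2\Lambda-o(1)$.

For $t_1<t\le t_2$, use $\sqrt{\sigma_t}\ge(5a_t+b_t)/6$, which follows from (A.1). By (C.2), this range contributes at least $\Lambda-o(1)$. ∎

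**Proposition C.2.** *We have $\liminf_{T\to\infty} Te_T^{\rm SA}\ge C(\kappa)$.*

*Proof.* It suffices to consider depths along which $Te_T^{\rm SA}$ is bounded. Choose stacks with error at most $e_T^{\rm SA}+T^{-2}$. They satisfy $|E|\le\varepsilon$ on $[-h,h]$ for some positive $\varepsilon=e_T^{\rm SA}+O(T^{-2})$.

Fix $0<r<k<h$, and apply Lemma A.4 followed by Lemma A.2. For $s\in\{r,k\}$,
$$H(s)\,\frac{E(s)-E(-s)}2=\sum_t\frac{\sigma_ts^2}{1-\theta_{t-1}^2s^2}-\nu+O(\varepsilon^{9/8}).$$
Subtract these two equations to eliminate $\nu$. Using $|E|\le\varepsilon$, then (C.1), then the Cauchy–Schwarz inequality,
$$(1+o(1))\,\varepsilon\ge\frac{kr(k-r)}{1-kr}\sum_t\sigma_tW_{k,r}(\theta_{t-1})^2\ge\frac{kr(k-r)}{(1-kr)\,T}\Bigl(\sum_t\sqrt{\sigma_t}\,W_{k,r}(\theta_{t-1})\Bigr)^2 .$$
Lemma C.1 gives $\liminf T\varepsilon\ge(1+\sqrt3)^2J(k,r)$. Let $k\uparrow h$ and maximize over $r$. ∎

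### C.2 The optimal error profile

The function $J(h,\cdot)$ is smooth and positive on $(0,h)$ and tends to zero at both ends. Fix a maximizer $r$. Put $W=W_{h,r}$, $\Lambda=\int_{-1}^1W$ and $C=C(\kappa)$. Define
$$G(s)=(1+\sqrt3)^2\Lambda\int_{-1}^1\frac{s^2}{1-\theta s}\,\frac{d\theta}{W(\theta)}=(1+\sqrt3)^2\Lambda\int_{-1}^1\frac{s^2}{1-\theta^2s^2}\,\frac{d\theta}{W(\theta)}.$$
The two integrals agree because $W$ is even.

**Lemma C.3.** *Let $\nu_*=G(h)-CH(h)$. Then $|G(s)-\nu_*|\le CH(s)$ for $0<s\le h$.*

*Proof.* For $0<s<h$, (C.1) and the Cauchy–Schwarz inequality give
$$Q(s):=\frac{G(h)-G(s)}{H(h)+H(s)}=(1+\sqrt3)^2\,\frac{hs(h-s)}{1-hs}\int_{-1}^1 W\int_{-1}^1\frac{W_{h,s}^2}{W}\ \ge\ (1+\sqrt3)^2J(h,s),$$
with equality at $s=r$. The two sides are smooth, so they have the same derivative at $r$. Hence $Q(r)=C$ and $Q'(r)=0$. Equivalently,
$$G(r)+CH(r)=\nu_*,\qquad G'(r)+CH'(r)=0 .$$
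On $(0,h]$, $G$ is convex and increasing, while $H$ is convex and decreasing. The convex function $G+CH$ is therefore at least $\nu_*$. The increasing function $G-CH$ is at most its value $\nu_*$ at $h$. ∎

### C.3 The construction

**Proposition C.4.** *We have $\limsup_{T\to\infty} Te_T^{\rm SA}\le C(\kappa)$.*

*Proof.* By Lemma A.1, it is enough to choose the numbers $\ell_t$. Equation (A.3) then determines $b_t$, and $a_t=b_t+\ell_t-\ell_{t-1}$.

Define $\gamma:[0,1]\to[-1,1]$ by $\int_{-1}^{\gamma(v)}W=\Lambda v$. This function is smooth, and $\gamma'=\Lambda/W(\gamma)$ lies between two positive constants. Put
$$n=\Bigl\lfloor\frac{\sqrt3\,T}{2(1+\sqrt3)}\Bigr\rfloor,\qquad n'=T-2n .$$
We use three stages of $n$, $n'$ and $n$ layers. The index $j$ counts layers within a stage.

**Stage 1: the pole travels to the zero.** Set $\ell=1+\gamma(1-j/n)$ for $j<n$, and $\ell=-1/n$ for $j=n$. The increments of $\ell$ are $O(1/T)$, and $|\ell|$ is at least a constant times $(n-j+1)/T$. By (A.3),
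$$|b|=O\Bigl(\frac1{T(n-j+1)}\Bigr).$$

**Stage 2: the pole and the zero move together.** Let $\rho\in[1/2,2]$ be a parameter, and prescribe
$$b=\rho\,\bigl[\gamma(j/n')-\gamma((j-1)/n')\bigr]\asymp1/T .$$
To achieve this, set $\ell=-y_j$, where $y_0=1/n$ and $y_j\in(0,y_{j-1})$ solves
$$\tfrac34(y_{j-1}-y_j)^2=b\,y_j .$$
A solution exists by the intermediate value theorem. The total variation of $\ell$ in this stage is at most $1/n$. Some $j$ therefore has $y_{j-1}-y_j\le1/(nn')$. The equation at that $j$ gives $y_{n'}\le y_j=O(T^{-3})$.

**Stage 3: the pole travels back.** Set
$$\ell=-(1+\nu_*/T)\bigl(1-\gamma(1-j/n)\bigr),\qquad 1\le j\le n.$$
As in Stage 1, $|b|=O(1/(Tj))$. Only the first of these increments depends on $\rho$, and it equals $\frac34|\ell|+O(T^{-3})$.

**Matching the endpoint.** Adding the increments gives
$$\omega_T=-1+2\rho+B_T+O(T^{-3}),$$
where $B_T=O(\log T/T)$ does not depend on $\rho$. Choose $\rho=1+(\nu_*/T-B_T)/2=1+o(1)$. Then
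$$\omega_T=1+\nu_*/T+O(T^{-3}),\qquad \theta_T=-1-\nu_*/T+O(T^{-3}). \tag{C.3}$$
If some ratio $\ell_t/\ell_{t-1}$ equals $3$, perturb the sequence. All the quantities above depend continuously on it, so a small enough perturbation preserves every estimate.

**Distribution of the energy.** All increments $a_t$ and $b_t$ are $O(1/T)$. In Stages 1 and 3, uniformly in $j$,
$$\theta_t=\gamma(1-j/n)+o(1),\qquad \sigma_t=\tfrac34(\ell_t-\ell_{t-1})^2+O(|b_t|/T).$$
In Stage 2,
$$\theta_t=\gamma(j/n')+o(1),\qquad \sigma_t=b_t^2+O(|\ell_t-\ell_{t-1}|/T).$$
The $O(\cdot)$ terms sum to $O(\log T/T^2)$. The exceptional last step of Stage 1 has energy $O(T^{-2})$.

Let $f_s(\theta)=s^2/(1-\theta s)$. For $|s|\le h$, these functions are uniformly bounded and uniformly Lipschitz on a neighborhood of $[-1,1]$. Riemann sums therefore give, uniformly in $s$,
$$\sum_t\sigma_tf_s(\theta_{t-1})=\Bigl(\frac3{2n}+\frac1{n'}\Bigr)\int_0^1f_s(\gamma)\,\gamma'^2\,dv+o(1/T)=\frac{G(s)}T+o(1/T). \tag{C.4}$$
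The last equality uses $\frac3{2n}+\frac1{n'}\sim(1+\sqrt3)^2/T$ and $\gamma'=\Lambda/W(\gamma)$.

**The error.** Fix $M\in(1,1/h)$. For large $T$, the stack is $(M,O(1/T))$-tame. Choose $g=1/p_T(1)$, so that $E(0)=0$. Lemma A.2 with $k=h$, together with (C.3) and (C.4), gives
$$E(s)=\frac s{1-s^2}\cdot\frac{G(s)-\nu_*}T+o(1/T)$$
uniformly on $[-h,h]$. Since $G$ is even, Lemma C.3 yields $|E|\le(C+o(1))/T$.

Lemma A.2 also shows that $p_T$ has no zero in $\mathcal I$. Hence $gzp_T(z)=e^{E}$ there, and $e_T^{\rm SA}\le(C+o(1))/T$. ∎

Propositions C.2 and C.4 prove Theorem 5.1.

## Appendix D. Proof of Theorem 5.2

For CA+, the recursion (4.1) gives $\deg p_T\le T-1$. Taking $\beta_t=1$ gives $p_T=\sum_t\alpha_t(1+z)^{T-t}$, so every such polynomial occurs. Thus $1-gzp_T$ ranges over all polynomials of degree at most $T$ that equal $1$ at $0$. By Chebyshev's theorem (Saad, 2003, §6.11), the smallest uniform norm of such a polynomial on $\mathcal I$ is $2h^T/(1+h^{2T})$.

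For SA+, let $\mathcal P_t$ be the uniform closure on $\mathcal I$ of the set of attainable $p_t$. The set $\mathcal P_1$ consists of the constants. For $t\ge1$, $\mathcal P_t$ is closed under adding constants, because $\alpha_t$ is free. Each layer is continuous in the uniform norm. Therefore, for $p\in\mathcal P_t$ and all real $\beta$ and $N$,
$$p+\beta z(p+N)^3\in\mathcal P_{t+1}. \tag{D.1}$$
Taking $\beta=c/N^3$ and letting $N\to\infty$ shows that $p+cz\in\mathcal P_{t+1}$ for every real $c$.

Now apply (D.1) with $\beta=1/(3N^2)$, and use one more layer to subtract $Nz/3$. This gives
$$(1+z)p+\frac{zp^2}N+\frac{zp^3}{3N^2}\in\mathcal P_{t+2}.$$
Letting $N\to\infty$, we find that $(1+z)p+\alpha\in\mathcal P_{t+2}$ for every $\alpha$. By induction, $\mathcal P_{2T-1}$ contains every polynomial of degree at most $T-1$. Hence $e^{\rm SA+}_{2T-1}\le e_T^{\rm CA+}$.

Finally, a layer with zero weights is the identity, so $e_T^{\rm SA+}$ is nonincreasing in $T$. This gives the bound $2h^{T/2}$ in Table 1. ∎
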